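# Sharp Proximal Bounds for Natural Mediation Effects with Unmeasured Treatment-Induced Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects describe the mechanism by which a treatment acts, but they are generally not identified when the treatment affects a confounder of the mediator and the outcome. Sharp bounds are known when this confounder is measured. When it is hidden, proxy variables have been used to identify substitute estimands, such as interventional effects. We determine what two proxies reveal about the natural effects themselves. The proxies do not identify the distribution of the confounder, and completeness restricts that distribution in a nonconvex way. We prove that the nonconvexity disappears when the confounder takes infinitely many values: under positivity, smoothness and bridge conditions, the complete latent models are dense in a convex set determined by the observed law. Sharp bounds for natural effects, and for a general class of cross-world parameters, are therefore the values of a linear program. We also give necessary and sufficient conditions for point identification, an estimator of the bounds with an error guarantee, and closed forms for binary and Gaussian confounders.

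## 1 Introduction

A mediation analysis asks how much of a treatment's effect is carried by an intermediate variable. The natural direct effect (NDE) and natural indirect effect (NIE) of Robins and Greenland (1992) and Pearl (2001) answer this question at the level of mechanism. They add up to the average treatment effect, and the NIE vanishes if no individual's outcome is changed through the mediator. In general they are not identified when the treatment affects a common cause of the mediator and the outcome (Avin et al., 2005). Such a variable is often unmeasured as well. In the study of racial disparities by Zhang et al. (2026), for instance, it is socioeconomic status, which is seen only through parental education and wealth.

For a measured treatment-induced confounder there are three established approaches. One can add restrictions such as monotonicity or absence of interaction (Robins and Richardson, 2010; Tchetgen Tchetgen and VanderWeele, 2014). One can switch to interventional effects (VanderWeele et al., 2014), although the interventional indirect effect can be nonzero when nobody's outcome is mediated (Miles, 2023). Or one can bound the natural effects. Miles et al. (2017) did so for a confounder with finitely many values, and Levis and Bonvini (2026) showed that in general the sharp bounds solve an optimal transport problem. These bounds require the distribution of the confounder and its effects on the mediator and the outcome. Without information on the confounder, only the much wider bounds of Sjölander (2009) remain.

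Proximal causal inference supplies such information through two proxies (Miao et al., 2018). Dukes et al. (2023) identified natural effects when the hidden confounder precedes treatment. For a hidden treatment-induced confounder, Zhang et al. (2026) identified interventional effects, and Wu et al. (2026) identified the path-specific effect that bypasses the confounder. Both targets would be point identified if the confounder were observed. Natural effects are harder because the transport bounds depend nonlinearly on the latent distribution, which two proxies do not determine. Methods that aim to recover this distribution (Hu and Schennach, 2008; Deaner, 2022) use a third conditionally independent measurement. None is available when one proxy may affect the mediator and the other may affect the outcome.

In this paper we characterize the identified set of the natural effects in the causal diagram of Zhang et al. (2026). We make three contributions. First, we give a condition on the observed law that is necessary and sufficient for point identification. Second, in our main result, we show that for a confounder with infinite support the sharp bounds solve a linear program built from the observed law. This holds for every bounded continuous function of the latent types defined below, and duality then describes all point-identified averages of such functions. It gives the proximal model a counterpart of the linear program of Balke and Pearl (1997). Third, we show that spectral truncation turns an estimate of the program's input into an estimate of the bounds, with a controlled error.

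Section 2 contains the identification results and Section 3 treats estimation. Section 4 solves two examples in closed form, and Section 5 discusses limitations. The proofs are in the supplementary material that follows.

## 2 Nonparametric identification

### 2.1 Preliminaries

We observe a binary treatment $A$ with $0<P(A=1)<1$, a mediator $M$, an outcome $Y$, and proxies $Z$ and $W$. The hidden confounder $U$ takes values in an arbitrary standard Borel space. The variables $Z,W,M$ take values in compact metric spaces, and $Y$ in a compact subset of $[0,1]$. Densities and integrals refer to fixed finite measures of full support, so each variable may be discrete or continuous. Covariates are suppressed until Remark 2.

**Assumption 1** (Structural model). The variables $A,\epsilon_U,\epsilon_M,\epsilon_W,\epsilon_Y$ are mutually independent, and
$$
\begin{aligned}
U(a)&=g_U(a,\epsilon_U), & (Z(a),M(a))&=g_M(a,U(a),\epsilon_M),\\
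W(a)&=g_W(a,U(a),\epsilon_W), & Y(a,m)&=g_Y(a,U(a),W(a),m,\epsilon_Y).
\end{aligned}
$$
The factual variables are obtained by setting $a=A$ and $m=M(A)$.

Either of $Z$ and $M$ may cause the other, $W$ may affect $Y$, and the treatment may change how the proxies measure $U$. Assumption 1 is the independent-errors version of the diagram of Zhang et al. (2026). It is stronger than their single-world assumptions, and it is the kind of model under which Levis and Bonvini (2026) derive their transport bounds.

Fix $a\neq a'$ and let
$$
\theta=\theta^{a,a'}=E\{Y(a,M(a'))\},\qquad \psi=\psi^{a,a'}=E\{Y(a,G(a'))\},
$$
where $G(a')$ is an independent draw from the law of $M(a')$. The NIE is $E(Y\mid A=1)-\theta^{1,0}$ and the NDE is $\theta^{1,0}-E(Y\mid A=0)$, so it suffices to study $\theta$. Interventional effects are contrasts of $\psi$.

If $U$ were measured, the only unknown entering $\theta$ would be the coupling of $U(0)$ and $U(1)$. We call the closure of the range of $\theta$ over these couplings the *oracle interval*. Its endpoints are the bounds of Miles et al. (2017) and Levis and Bonvini (2026).

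### 2.2 Proximal identification

The values of $U$ have no fixed meaning, so we describe each by the distributions it generates. Given $U(a)=u$, let $s_{a,u}(z,m)$ be the density of $(Z(a),M(a))$, and let $r_{a,u}(w,y,m)$ be the density of $(W(a),Y(a,m))$ at $(w,y)$. An individual's *type* in arm $a$ is
$$
T_a=(S_a,R_a)=(s_{a,U(a)},\,r_{a,U(a)}).
$$

Let $\mathcal F$ and $\mathcal G$ be reproducing kernel Hilbert spaces of functions of $(z,m)$ and $(w,y,m)$, with continuous kernels bounded by one. Sobolev spaces of sufficient order are examples. Fix a radius $\Lambda\in(0,\infty]$. For $t=(s,r)\in\mathcal F\times\mathcal G$, put $\|t\|=\max(\|s\|,\|r\|)$ and define the *margin*
$$
\operatorname{mar}(t)=\min\{\min s,\ \min r,\ \Lambda-\|t\|\}.
$$
The margin is concave and 1-Lipschitz.

**Assumption 2** (Positivity and smoothness). Each $T_a$ takes values in a compact subset of $\{t:\operatorname{mar}(t)>0\}$.

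**Assumption 3** (Completeness). For every $a$, every $m$ and every square-integrable $g$, either of the following implies $g(U(a))=0$ almost surely:

(i) $E\{g(U)\mid Z,A=a,M=m\}=0$;

(ii) $E\{g(U)\mid W,A=a\}=0$.

Zhang et al. (2026) also condition on $M=m$ in (ii). The two versions agree here because $f(m\mid u,a)$ is bounded above and away from zero.

By a *model* we mean a structural model satisfying Assumptions 1–3. It is *compatible* if it generates the observed law, and we suppose that a compatible model exists. The *identified set* of a parameter is its range over compatible models.

A *bridge function* for a bounded function $\phi(w,y)$ is a square-integrable solution $h_a^\phi(w,m)$ of
$$
E\{\phi(W,Y)-h_a^\phi(W,M)\mid Z,A=a,M\}=0. \tag{1}
$$

**Assumption 4** (Bridge functions). In each arm a bridge function exists (i) for $\phi(w,y)=y$, and (ii) for every $\phi$ in some countable family with dense span in $\mathcal L_2(dw\,dy)$.

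Assumption 4 concerns only the observed law. Part (i) is the outcome bridge of Zhang et al. (2026), which we denote by $h_a$. Part (ii) is a test-function form of the extended bridge equation of Schott (2026). It holds automatically if $U$ has finitely many values.

For a continuous example, let $U$ be uniform on the circle, and let $Z$ and $W$ equal $U$ plus independent wrapped normal errors. Let $M$ and $Y$ be binary, with success probabilities that are trigonometric polynomials in $U$ with values in $(0,1)$. The errors have nonzero Fourier coefficients. This gives completeness, and it makes (1) solvable whenever $\phi$ is a trigonometric polynomial in $w$.

Define the bilinear form
$$
c(s,r)=\int\Big\{\int s(z,m)\,dz\Big\}\Big\{\iint y\,r(w,y,m)\,dw\,dy\Big\}dm
$$
and the *kernel* $J_a=E(S_a\otimes R_a)$ of arm $a$. We regard $J_a$ both as a trace-class operator and as the continuous function
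$$
J_a(z,m;w,y,m')=E\{S_a(z,m)R_a(w,y,m')\}.
$$
This function is the density of $(Z(a),M(a),W(a),Y(a,m'))$. At $m'=m$ it is the observed density in arm $a$.

**Theorem 1.** *In every model, $\theta=E\{c(S_{a'},R_a)\}$ and $\psi=c(ES_{a'},ER_a)$. Under Assumption 4(i),*
$$
\theta=E\{h_a(W(a),M(a'))\}. \tag{2}
$$
*Under Assumption 4(ii), $J_a$ is identified by the equations*
$$
\iint\phi(w,y)J_a(z,m;w,y,m')\,dw\,dy=\int h_a^\phi(w,m')f(z,m,w\mid a)\,dw, \tag{3}
$$
*which hold for almost every $m'$.*

The formula of Zhang et al. (2026) for $\psi$ is (2) with $W(a)$ and $M(a')$ made independent. Equation (3) is the argument of Schott (2026) applied within an arm.

To decide when the dependence in (2) matters, define the observable function
$$
\begin{aligned}
\Gamma(w';z,m)=\int&\big[E\{h_a(W,m')\mid Z=z,M=m,A=a\}-E\{h_a(W,m')\mid A=a\}\big]\\
&\times\big\{f(m'\mid W=w',A=a')-f(m'\mid A=a')\big\}\,dm'.
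\end{aligned}
$$

**Theorem 2.** *Under Assumptions 1–3 and 4(i), $\theta$ is point identified if and only if $\Gamma\equiv0$, and then $\theta=\psi$. If $\Gamma\not\equiv0$, the oracle interval of every compatible model contains $\psi$ in its interior and lies in the interior of the identified set.*

Thus $\Gamma\equiv0$ is exactly the condition under which an estimator of $\psi$ is guaranteed to target $\theta$. In every other case, hiding $U$ strictly widens both bounds, even though the proxies are complete. We now determine by how much.

### 2.3 Sharp bounds

Let $\mathcal F_a\subset\mathcal F$ be the closed span of the sections $J_a(\cdot\,;w,y,m')$. Let $\mathcal G_a\subset\mathcal G$ be the closed span of the sections $J_a(z,m;\cdot)$. Write $\ell(s)=\iint s$ and $\ell(r)=\iint r(w,y,m_0)\,dw\,dy$, where $m_0$ is any fixed mediator value. Call $(s,r)$ *normalized* if $\ell(s)=\ell(r)=1$. The *admissible types* are
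$$
\mathcal T_a=\{t\in\mathcal F_a\times\mathcal G_a:\ t\text{ is normalized and }\operatorname{mar}(t)\ge0\}.
$$
Let $\Pi$ be the set of probability measures $\pi$ on $\mathcal T_0\times\mathcal T_1$ that have finite second moments and satisfy
$$
\int s_a\otimes r_a\,d\pi=J_a,\qquad a=0,1. \tag{4}
$$
The set $\Pi$ is convex, and under Assumption 4(ii) it is determined by the observed law.

The class of compatible models is not closed under mixing. If a coin chooses between two compatible models, the coin becomes part of $U$ and is independent of the data, so completeness fails. One might therefore expect $\Pi$ to be a loose relaxation. Our main result shows that nothing is lost when the kernels have infinite rank.

This rank condition is observable. By completeness, the rank of $J_a$ and the rank of $(z,w)\mapsto f(z,w\mid a,m)$ both equal $\dim\mathcal L_2(U(a))$. They are infinite unless $U(a)$ is confined to finitely many values.

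**Theorem 3.** *Let $J_0,J_1$ be the kernels of some model.*

*(i) In every model with these kernels, the law of $(T_0,T_1)$ belongs to $\Pi$.*

*(ii) If $J_0$ and $J_1$ have infinite rank, every $\pi\in\Pi$ is a weak limit of such laws.*

The models constructed for part (ii) reproduce the observed law exactly. They satisfy both completeness conditions exactly, at every value of the mediator.

**Corollary 1.** *Suppose that Assumptions 1–4 hold and both kernels have infinite rank. For every bounded continuous $k$ on $\mathcal T_0\times\mathcal T_1$, the closure of the identified set of $E\{k(T_0,T_1)\}$ is $[\inf_\Pi\int k\,d\pi,\ \sup_\Pi\int k\,d\pi]$. In particular, the sharp bounds for $\theta$ are*
$$
\theta^-=\inf_{\pi\in\Pi}\int c(s_{a'},r_a)\,d\pi,\qquad \theta^+=\sup_{\pi\in\Pi}\int c(s_{a'},r_a)\,d\pi, \tag{5}
$$
*and every value in $(\theta^-,\theta^+)$ is attained by a compatible model.*

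Program (5) is a transport problem whose marginals are themselves unknown and are restricted by (4).

Other choices of $k$ answer other questions about mechanism. For binary $M$ and $Y$, take
$$
k(t_0,t_1)=\Big|\int\{s_1(z,1)-s_0(z,1)\}\,dz\Big|\int|r_1(w,1,1)-r_1(w,1,0)|\,dw. \tag{6}
$$
Then $\inf_\Pi\int k\,d\pi$ is the sharp lower bound on $P\{Y(1,M(1))\ne Y(1,M(0))\}$, the proportion of individuals whose outcome is mediated (Section S3).

The next result gives the dual program and determines which $k$ lead to point identification. For a bounded bilinear form $G$ on $\mathcal F_a\times\mathcal G_a$, write $G(J_a)=E\{G(S_a,R_a)\}$. This number depends only on $J_a$.

**Theorem 4.** *Under the conditions of Corollary 1,*
$$
\sup_{\pi\in\Pi}\int k\,d\pi=\min\big\{G_0(J_0)+G_1(J_1):\ G_0(t_0)+G_1(t_1)\ge k(t_0,t_1)\text{ on }\mathcal T_0\times\mathcal T_1\big\},
$$
*where $G_0,G_1$ range over bounded bilinear forms. Moreover, $E\{k(T_0,T_1)\}$ is point identified if and only if $k(t_0,t_1)=G_0(t_0)+G_1(t_1)$ on $\mathcal T_0\times\mathcal T_1$ for some such forms.*

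In ordinary optimal transport the dual potentials are arbitrary functions of the confounder. With proxies, they must be bilinear in its type and must dominate the cost at every admissible type.

**Remark 1.** If $J_a$ has finite rank $d$, completeness forces $U(a)$ to have exactly $d$ values. The bounds (5) remain valid, but the exact problem adds the nonconvex constraint that $T_a$ have $d$ atoms. This is the nested-polytope geometry of nonnegative matrix factorization and finite mixtures (Gillis, 2020; Henry et al., 2014). For one arm and finite tables, the relaxation (4) has the same form as the linear programs for noncontextual models in quantum foundations (Gitton and Woods, 2022; Selby et al., 2024). The new point is Theorem 3(ii). Its proof borrows two classical ideas: dilating a pair of dual frames to a pair of dual bases (Casazza et al., 1999), and replacing randomization by a fine partition of a nonatomic space (Dvoretzky et al., 1951).

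**Remark 2.** Baseline covariates with finitely many values are handled by applying the results within strata and averaging. Theorem 3 itself uses no bridge functions. If Assumption 4(ii) is dropped, the identified set is, up to closure, the union of the intervals (5) over the kernels of compatible models.

## 3 Estimation

Equation (3) expresses $J_a$ through linear functionals of bridge functions, so the input to (5) is a single-world proximal quantity. We take a trace-class estimate $\hat J_a$ as given. It cannot simply be substituted into (5), because an arbitrarily small error can change the spaces $\mathcal F_a$ and $\mathcal G_a$ completely.

We therefore choose a threshold $\lambda>0$ and discard all singular values of $\hat J_a$ that do not exceed it. Let $\hat J_a^\lambda$ be the remainder, rescaled so that $(\ell\otimes\ell)\hat J_a^\lambda=1$. Define $\hat\Pi$ and $\hat\theta^\pm$ as in Section 2.3, with $\hat J_a^\lambda$ in place of $J_a$. The types are now finite-dimensional, and (4) consists of finitely many equations.

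To measure the truncation error, consider the singular values of $J_0$ and $J_1$ that lie in $(0,2\lambda]$. Let $\omega_1(\lambda)$ be their sum. Let $\omega_2(\lambda)$ be the supremum of $\|x\|_\infty$ over unit vectors $x$ in the span of the corresponding left, or right, singular vectors of either kernel. Put $\omega=\omega_1+\omega_2$.

**Theorem 5.** *Suppose that Assumptions 1–4 hold with $\Lambda<\infty$. Then $\omega(\lambda)\to0$ as $\lambda\to0$. There are constants $C,\Delta_0>0$ such that, whenever*
$$
\max_a\|\hat J_a-J_a\|_{\rm op}\le\varepsilon\quad\text{and}\quad\Delta:=\varepsilon/\lambda+\omega(\lambda)\le\Delta_0,
$$
*the set $\hat\Pi$ is nonempty and $|\hat\theta^\pm-\theta^\pm|\le C\Delta$. The constants depend only on $\Lambda$, the reference measures and the smallest margin in the true model.*

If the kernels are estimated with error $O_p(\varepsilon_n)$, any $\lambda_n\to0$ with $\varepsilon_n/\lambda_n\to0$ therefore gives consistent estimates of the bounds. No uniqueness of the optimizer is required.

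## 4 Examples

### 4.1 A binary confounder

Suppose that both kernels have rank two and $\Lambda=\infty$. Let $\bar s=ES_{a'}$ and $\bar r=ER_a$, which are marginals of the kernels. Choose nonzero $\dot s\in\mathcal F_{a'}$ and $\dot r\in\mathcal G_a$ with $\ell(\dot s)=\ell(\dot r)=0$, and define
$$
[-\alpha_s,\beta_s]=\{x:\bar s+x\dot s\ge0\},\qquad[-\alpha_r,\beta_r]=\{x:\bar r+x\dot r\ge0\}.
$$

**Proposition 1.** *The closure of the identified set of $\theta$ is*
$$
\psi+c(\dot s,\dot r)\cdot\big[-\min(\alpha_s\alpha_r,\beta_s\beta_r),\ \min(\alpha_s\beta_r,\beta_s\alpha_r)\big].
$$

For illustration, let all variables be binary, with $P\{U(0)=1\}=1/4$ and $P\{U(1)=1\}=1/2$. Each proxy independently equals $U$ with probability $0.8$ and has no effect on $M$ or $Y$, a fact the analyst does not use. Let
$$
P(M=1\mid a,u)=0.2+0.2u+0.4a,\qquad P(Y=1\mid a,u,m)=0.2(1+u)(1+m).
$$
Then $E(Y\mid A=1)=0.52$, $\psi^{1,1}=0.51$ and $\psi^{1,0}=0.375$. Take $\dot s$ and $\dot r$ to be the differences between the densities at $u=1$ and $u=0$. This gives $c(\dot s,\dot r)=0.04$ and
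$$
(\alpha_s,\beta_s,\alpha_r,\beta_r)=(11/28,\ 51/52,\ 9/14,\ 13/22).
$$

**Table 1.** Sharp population bounds for the NIE in the binary example.

| Information on $U$ | Bounds |
|---|---|
| None (Sjölander, 2009) | $[-0.4800,\ 0.5200]$ |
| Two proxies (Proposition 1) | $[0.1357,\ 0.1551]$ |
| $U$ measured | $[0.1400,\ 0.1500]$ |

The proxies reduce the width from $1$ to about $0.02$ and establish that mediation occurs. The interventional indirect effect is $0.135$, which lies just outside the identified set of the NIE.

### 4.2 A Gaussian confounder

Let $U(a)$ be normal with variance $\sigma_a^2$. Let $e_1,\dots,e_4$ be independent standard normal errors, take all variances to be positive, and set
$$
\begin{aligned}
Z&=U+\sigma_Ze_1,& M&=b_0A+b_1U+\sigma_Me_3,\\
W&=U+\sigma_We_2,& Y&=\gamma_0A+\gamma_1M+(\gamma_2+\gamma_3M)U+\sigma_Ye_4.
\end{aligned}
$$
The supports are unbounded, so this example needs its own proof. Here the competing models are all those with positive densities that satisfy Assumptions 1 and 3. They need not be Gaussian.

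**Proposition 2.** *The sharp bounds for $\theta$ are*
$$
\psi\pm|\gamma_3b_1|\,\sigma_a(\sigma_{a'}^2+\tau^2)^{1/2},\qquad \tau^{-2}=\sigma_Z^{-2}+b_1^2\sigma_M^{-2}.
$$

The oracle interval is the same expression with $\tau=0$. Noise in $Z$ widens the bounds, whereas noise in $W$ does not affect them.

## 5 Discussion

We have described what a pair of proxies reveals about natural mediation effects when a treatment-induced confounder is hidden. For a confounder with infinite support, completeness amounts, up to closure, to the requirement that each latent type lie in two identified linear spaces. Sharp bounds, their dual description and the class of point-identified averages all follow from this fact.

Three problems remain open. First, the general sharpness result uses densities bounded away from zero and an identified kernel, and for finite rank above two we have shown only that (5) is valid. Second, Theorem 5 takes the accuracy of $\hat J_a$ as given. We have not derived optimal rates or confidence intervals, and continuous covariates would need further work. Third, restrictions that link the arms, such as a proxy whose error distribution is unaffected by treatment, could narrow the bounds.

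## Supplementary material

### S1 Two lemmas

An *arm* is a standard Borel probability space $(\mathcal U,\nu)$ with a measurable map $u\mapsto t_u=(s_u,r_u)$ satisfying three conditions:

- each $t_u$ is normalized, and $b_u(w)=\int r_u(w,y,m)\,dy$ does not depend on $m$;
- the $t_u$ lie in a compact set on which the margin is positive;
- the family $\{u\mapsto b_u(w)\}_w$ has dense span in $\mathcal L_2(\nu)$, and so does $\{u\mapsto s_u(z,m)\}_z$ for every $m$.

By Bayes' rule, the last condition is Assumption 3.

Any two arms, with any coupling of their latent laws, define a model. Take $\epsilon_U=(U(0),U(1))$. Using independent uniform errors, draw $(Z,M)$ from $s_u$, draw $W$ from $b_u$, and draw $Y(a,m)$ from $r_u(W,\cdot,m)/b_u(W)$. Given $P(A=1)$, the observed law depends only on the two kernels.

Bounded operators between scalar $\mathcal L_2$ spaces act coordinatewise on Hilbert-valued functions. We write $L^{-*}=(L^*)^{-1}$.

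**Lemma S1.** *Let $(\nu,s,r)$ be an arm. Let $L:\mathcal L_2(\nu)\to\mathcal L_2(\nu')$ be bounded and invertible, with $L1=L^{-*}1=1$. If $(Ls,L^{-*}r)$ takes values in a compact set with positive margin, then it is an arm with the same kernel.*

*Proof.* The operators commute with evaluation and integration in $(z,m,w,y)$. Hence $\ell(Ls)=L1=1$ and $\ell(L^{-*}r)=1$. The new $W$-density is $L^{-*}b$, which does not depend on $m$. Invertible operators preserve dense spans. The kernel is unchanged because $\langle Lx,L^{-*}y\rangle=\langle x,y\rangle$. ∎

We write $\|\cdot\|_1$ for the trace norm, so $\|s\otimes r\|_1=\|s\|\|r\|$. The *mass* of a tensor $K$ is $(\ell\otimes\ell)K$. The kernel of any square-integrable random pair $(S,R)$ is $E(S\otimes R)$.

**Lemma S2.** *Fix closed subspaces of $\mathcal F$ and $\mathcal G$, and take all pairs and tensors in these subspaces. Let $T$ be a normalized random pair with kernel $J'$, $\|T\|\le B$ and $\operatorname{mar}(T)\ge2\delta>0$. There is $\rho>0$, depending only on $B$, $\delta$ and the reference measures, with the following properties.*

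*(a) Every tensor of mass one within trace distance $\rho$ of $J'$ is the kernel of a normalized random pair with norm at most $B+\delta$ and margin at least $\delta$. If the subspaces are finite-dimensional and $T$ is finitely valued, this pair is finitely valued.*

*(b) Let $J''$ have mass one, with $\|J''-J'\|_1\le\rho/2$. Let $\tilde T$ be a normalized random pair whose kernel $\tilde J$ satisfies $\|\tilde J-J''\|_1\le e$, where $0<e\le\rho/2$. Replacing $\tilde T$ by a suitable pair from (a), on an independent event of probability $2e/\rho$, makes its kernel exactly $J''$.*

*Proof.* (a) Write the tensor as $J'+D$, where $D$ has mass zero. Put $x=(I\otimes\ell)D$ and $y=(\ell\otimes I)D$, so that $\ell(x)=\ell(y)=0$. Let
$$
H=D-x\otimes ER-ES\otimes y-x\otimes y .
$$
Then $(I\otimes\ell)H=0$ and $(\ell\otimes I)H=0$. In a singular value decomposition $H=\sum_i\zeta_i\,e_i\otimes f_i$ with $\zeta_i>0$, it follows that $\ell(e_i)=\ell(f_i)=0$.

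Draw a fair sign $\xi$ and an index $N$ with $P(N=i)=\zeta_i/\|H\|_1$, independently of each other and of $T$. Set
$$
S'=S+x+\xi\|H\|_1^{1/2}e_N,\qquad R'=R+y+\xi\|H\|_1^{1/2}f_N,
$$
omitting the last terms if $H=0$. This pair is normalized and has kernel $J'+D$. Its distance from $T$ is $O(\rho^{1/2})$, which is at most $\delta$ for small $\rho$.

(b) Let $p=2e/\rho$. The tensor $K=J''+(1-p)p^{-1}(J''-\tilde J)$ has mass one and is within $\rho$ of $J'$. It satisfies $(1-p)\tilde J+pK=J''$. Apply (a) to $K$. ∎

### S2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Given $(U(0),U(1))$, the variable $M(a')$ is a function of $\epsilon_M$, while $(W(a),Y(a,\cdot))$ is a function of $(\epsilon_W,\epsilon_Y)$. They are therefore conditionally independent, which gives $\theta=E\{c(S_{a'},R_a)\}$. The formula for $\psi$ follows from its definition.

Suppose that $h_a^\phi$ solves (1), and put
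$$
D(u,m)=\iint\{\phi(w,y)-h_a^\phi(w,m)\}\,r_{a,u}(w,y,m)\,dw\,dy.
$$
For almost every $m$ this is bounded in $u$, and (1) states that $E\{D(U,m)\mid Z,A=a,M=m\}=0$. Assumption 3(i) gives
$$
D(U(a),m)=0\quad\text{almost surely, for almost every }m. \tag{7}
$$
For (2), take $\phi=y$, multiply (7) by $S_{a'}(z,m)$, integrate over $(z,m)$, and take expectations. For (3), multiply $D(U(a),m')$ by $S_a(z,m)$ and take expectations. The family of $\phi$ is countable with dense span, so (3) determines $J_a$ almost everywhere. Continuity then determines it everywhere. ∎

*Proof of Theorem 2.* Take any compatible model, with latent laws $\nu_0,\nu_1$, and put
$$
d(u',u)=c(s_{a',u'}-ES_{a'},\ r_{a,u}-ER_a).
$$
This function is bounded and has mean zero in each argument. By Theorem 1, $\theta-\psi=E\{d(U(a'),U(a))\}$, and by (7) the value of $\psi$ is the same in all compatible models. Using (7) and the independence of $W$ and $(Z,M)$ given $(A,U)$, we obtain
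$$
\Gamma(w';z,m)=\iint d(u',u)\,P(du'\mid W=w',A=a')\,P(du\mid Z=z,M=m,A=a). \tag{8}
$$

Suppose that $\Gamma\equiv0$, and fix $m$. For each $z$, Assumption 3(ii) gives $\int d(u',u)s_{a,u}(z,m)\,\nu_a(du)=0$ for almost every $u'$. By continuity in $z$, the null set can be chosen independently of $z$. Assumption 3(i) then gives $d=0$ almost everywhere for $\nu_{a'}\times\nu_a$. Since $d$ is a continuous function of the two types, it vanishes on the product of the supports of their laws. It thus vanishes under every coupling, and $\theta=\psi$.

Suppose that $\Gamma\not\equiv0$. By (8), $d\ne0$ in $\mathcal L_2(\nu_{a'}\times\nu_a)$. For small $\eta>0$, the densities $1\pm\eta d$ define couplings with $\theta=\psi\pm\eta\|d\|_2^2$. So $\theta$ is not identified, and $\psi$ is interior to the oracle interval.

Finally, apply Lemma S1 in arm $a$ with $Lg=Eg+(g-Eg)/(1+\eta)$. For small $\eta$ the margin stays positive. Since $L^{-*}g=Eg+(1+\eta)(g-Eg)$, the new compatible model has $d$ multiplied by $1+\eta$. Its oracle interval is the original one dilated about $\psi$ by this factor. The set of couplings is convex, so every interior point of the dilated interval is attained. ∎

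### S3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3(i).* If $v\perp\mathcal G_a$, then $E\{\langle v,R_a\rangle S_a(z,m)\}=0$ for all $(z,m)$. Assumption 3(i) gives $\langle v,R_a\rangle=0$ almost surely. By separability, $R_a\in\mathcal G_a$ almost surely.

If $v\perp\mathcal F_a$, then $E\{\langle v,S_a\rangle R_a(w,y,m)\}=0$ for all $(w,y,m)$. Integrating over $y$ and using Assumption 3(ii) shows in the same way that $S_a\in\mathcal F_a$. The remaining requirements hold by definition. ∎

*Proof of Theorem 3(ii).* We treat one arm at a time and prove the following claim.

> Let $(\nu,t)$ be an arm whose kernel $J=J_a$ has infinite rank. Let $\tilde T$ be a square-integrable random element of $\mathcal T_a$ with kernel $J$, and let $\varepsilon>0$. There is an arm with kernel $J$ whose type $T'$ can be coupled with $\tilde T$ so that $P(\|T'-\tilde T\|>\varepsilon)\le\varepsilon$.

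The theorem follows from the claim. Draw $(\tilde T_0,\tilde T_1)$ from $\pi$, and draw each new latent variable from its conditional law given $\tilde T_a$. By Section S1 this defines a model with the given kernels. Its type law tends weakly to $\pi$ as $\varepsilon\to0$.

**Step 1: we may take $\nu$ to be nonatomic.** Let $\eta>0$ be less than a quarter of the smallest margin of $t$. Partition $\mathcal U$ into finitely many sets, on each of which the values of $t$ have diameter at most $\eta$. Since $\mathcal L_2(\nu)$ is infinite-dimensional, one of these sets contains infinitely many disjoint sets of positive measure. Arrange them in pairs $B_i^+,B_i^-$.

Let $e_i$ have mean zero and norm one, be constant on each of $B_i^\pm$, and vanish elsewhere. The $e_i$ are orthonormal, so $\langle e_i,t\rangle:=\int e_it\,d\nu$ tends to zero in norm by Bessel's inequality.

Let $\nu'$ be the product of $\nu$ and the uniform law on $[0,1]$. Choose an orthonormal basis $(f_i)$ of bounded functions for the orthogonal complement of $\mathcal L_2(\nu)$ in $\mathcal L_2(\nu')$. By choosing a subsequence of $(e_i)$ recursively and relabelling it, we can arrange that
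$$
\sum_i\big\{\|e_i\|_\infty\|\langle e_{2i},t\rangle\|+\|f_i\|_\infty\|\langle e_{2i-1},t\rangle\|\big\}\le\eta.
$$
Define $Le_{2i}=e_i$ and $Le_{2i-1}=f_i$, and let $L$ be the identity on the orthogonal complement of the $e_i$. Then $L$ is unitary onto $\mathcal L_2(\nu')$ and fixes the constants. Moreover,
$$
Lt=t-\sum_ie_i\langle e_i,t\rangle+\sum_i\big\{e_i\langle e_{2i},t\rangle+f_i\langle e_{2i-1},t\rangle\big\}.
$$
On $B_i^\pm$, the first sum is the average of $t$ over $B_i^\pm$ minus its average over $B_i^+\cup B_i^-$. Elsewhere it is zero. It has norm at most $\eta$, and its range is relatively compact because the closed convex hull of the range of $t$ is compact. The second sum converges uniformly, has norm at most $\eta$, and also has relatively compact range.

By Lemma S1, $Lt$ is an arm on a nonatomic space with kernel $J$. Rename it $(\nu,t)$, and choose $\delta>0$ with $\operatorname{mar}(t)\ge2\delta$.

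**Step 2: reduction to finitely many types.** Choose nested finite partitions $\mathcal C_n$, with cells of positive measure on which $t$ has diameter at most $1/n$. Let $t^n=(s^n,r^n)=E(t\mid\mathcal C_n)$, and let $J^n$ be its kernel. Then
$$
\|t^n-t\|\le1/n,\qquad\operatorname{mar}(t^n)\ge2\delta,\qquad\|J^n-J\|_1\to0.
$$
Let $\mathcal F^n$ and $\mathcal G^n$ be the spans of the values of $s^n$ and $r^n$. These spaces increase with $n$, and by part (i) they lie in $\mathcal F_a$ and $\mathcal G_a$. Their unions are dense there. Indeed, the section $\int s_u\,r_u(w,y,m)\,\nu(du)$ is the limit of $\int s^n_u\,r_u(w,y,m)\,\nu(du)\in\mathcal F^n$, and likewise on the other side.

We now modify $\tilde T$ three times, each time by an arbitrarily small amount in $\mathcal L_2$:

1. Round it to finitely many points of $\mathcal T_a$.
2. Move these points towards $\int t\,d\nu$, which makes their margins positive.
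3. Move them into $\bigcup_n(\mathcal F^n\times\mathcal G^n)$ and renormalize, keeping the margins positive.

The kernel of the result is as close to $J$ in trace norm as we wish. For large $n$, apply Lemma S2(b) in $\mathcal F^n\times\mathcal G^n$, with $T=t^n$ and $J'=J''=J^n$. The constant $\rho$ does not depend on $n$. Hence there is $\eta>0$ such that, for every large $n$, there is a finitely valued normalized pair $\hat T$ in $\mathcal F^n\times\mathcal G^n$ with
$$
E(\hat S\otimes\hat R)=J^n,\qquad\operatorname{mar}(\hat T)\ge\eta,\qquad P(\|\hat T-\tilde T\|>\varepsilon/2)\le\varepsilon. \tag{9}
$$
Fix such an $n$ with $1/n\le\min(\eta,\varepsilon)/4$.

**Step 3: an invertible matrix.** Let $C_1,\dots,C_d$ be the cells of $\mathcal C_n$, with masses $\mu_j$ and averages $(\bar s_j,\bar r_j)$. Completeness, applied to step functions, shows that the $\bar s_j$ are linearly independent, and so are the $\bar r_j$.

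Let $\hat T$ take the values $(\hat s_v,\hat r_v)$ with probabilities $p_v>0$, for $v=1,\dots,N$. Write $\hat s_v=\sum_jP_{vj}\bar s_j$ and $\hat r_v=\sum_jQ_{vj}\bar r_j$. Normalization, (9) and linear independence give
$$
\sum_jP_{vj}=\sum_jQ_{vj}=1,\qquad\sum_vp_vP_{vi}Q_{vj}=\mu_j\,\mathbb I(i=j). \tag{10}
$$

Let $\mathcal E$ be the space of functions of $(j,v)$, with inner product weighted by $\mu_jp_v$. Let $\mathcal E_0$ be the subspace of functions of $j$ alone. Define maps $P,Q:\mathcal E_0\to\mathcal E$ by
$$
(Px)(j,v)=\sum_iP_{vi}x_i,\qquad(Qx)(j,v)=\sum_iQ_{vi}x_i.
$$
By (10), $P1=Q1=1$ and $\langle Px,Qy\rangle=\langle x,y\rangle$. Thus $P$ and $Q$ are injective, and $P\mathcal E_0\cap(Q\mathcal E_0)^\perp=\{0\}$. Counting dimensions gives $\mathcal E=P\mathcal E_0\oplus(Q\mathcal E_0)^\perp$.

Let $L_0$ equal $P$ on $\mathcal E_0$, and let it map $\mathcal E_0^\perp$ isomorphically onto $(Q\mathcal E_0)^\perp$. Then $L_0$ is invertible. For all $x\in\mathcal E$ and $y\in\mathcal E_0$ we have $\langle L_0x,Qy\rangle=\langle x,y\rangle$. Therefore
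$$
L_0=P\quad\text{and}\quad L_0^{-*}=Q\qquad\text{on }\mathcal E_0. \tag{11}
$$

**Step 4: embedding the matrix in the latent space.** The matrix $L_0$ is now fixed, but its norm may be large. We embed $\mathcal E$ in $\mathcal L_2(\nu)$ so that $t$ has almost no component along $\mathcal E_0^\perp$.

Take $n'>n$. Since $\nu$ is nonatomic, each cell of $\mathcal C_{n'}$ can be split into $N$ parts with proportions $p_1,\dots,p_N$. Let $C_{jv}$ be the union of the $v$th parts inside $C_j$. Then $\nu(C_{jv})=\mu_jp_v$, and the average of $t$ over $C_{jv}$ is within $1/n'$ of $(\bar s_j,\bar r_j)$.

Identify $\mathcal E$ isometrically with the functions that are constant on each $C_{jv}$. Let $L$ equal $L_0$ on $\mathcal E$ and the identity on $\mathcal E^\perp$. It is bounded and invertible, and $L1=L^{-*}1=1$.

The projection of $s$ onto $\mathcal E$ is $s^n+x$, where $\|x_u\|\le1/n'$ for all $u$. By (11), on $C_{jv}$ we have
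$$
Ls=\hat s_v+(s-s^n)+(L_0x-x).
$$
The analogous identity holds for $L^{-*}r$, with $\hat r_v$ and $L_0^{-*}$. Consequently $t'=(Ls,L^{-*}r)$ satisfies
$$
\|t'_u-(\hat s_v,\hat r_v)\|\le1/n+C/n'\qquad(u\in C_{jv}),
$$
where $C$ does not depend on $n'$. Choose $n'$ so that the right side is at most $\min(\eta,\varepsilon)/2$.

Then $\operatorname{mar}(t')\ge\eta/2$. The range of $t'$ is relatively compact because $t'-t$ is finitely valued. By Lemma S1, $t'$ is an arm with kernel $J$. The index $v$ of the cell containing $u$ has law $(p_v)$, so $t'$ can be coupled with $\hat T$ at distance at most $\varepsilon/2$. Together with (9), this proves the claim. ∎

*Proof of Corollary 1.* By Theorem 1, the compatible models are those with kernels $J_0,J_1$ and the observed treatment probability. The first statement follows from Theorem 3 and the convexity of $\Pi$. It applies to $c$, which is continuous and takes values in $[0,1]$ on admissible types. In any compatible model, mixing the coupling of $U(0)$ and $U(1)$ with the independent coupling attains every value between $\theta$ and $\psi$. This gives the last statement. ∎

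To verify the assertion about (6), condition on $(U(0),U(1))$. The event of interest is the intersection of $\{M(1)\ne M(0)\}$ and $\{Y(1,1)\ne Y(1,0)\}$. These two events are conditionally independent, and their probabilities are at least the two factors in (6). Both inequalities become equalities, with the types unchanged, when $M$ and $Y$ are each generated by thresholding a single uniform variable and $Z$ is then drawn given $M$. Corollary 1 completes the argument.

### S4 Proof of Theorem 4

Let $\mathcal X$ be the Banach space of pairs $K=(K_0,K_1)$ of equal mass, where $K_a$ is a trace-class tensor in $\mathcal F_a\otimes\mathcal G_a$. Let $V(K)$ be the supremum of $\int k\,d\pi$ over finite nonnegative measures on $\mathcal T_0\times\mathcal T_1$ that have finite second moments and satisfy $\int s_a\otimes r_a\,d\pi=K_a$. Set $V(K)=-\infty$ if there is no such measure.

The function $V$ is concave and positively homogeneous, and $V(0)=0$. On its domain, $|V(K)|$ is at most $\|k\|_\infty$ times the mass of $K$. The domain contains a neighbourhood of $J=(J_0,J_1)$. To see this, divide $K$ by its mass, apply Lemma S2(a) in each arm, and couple the arms independently.

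Hence $V$ is continuous at $J$ and has a continuous supergradient $G$, so that $V(K)\le V(J)+G(K-J)$ for all $K$. Taking $K=0$ and $K=2J$ gives $G(J)=V(J)$, and thus $V\le G$.

Bounded functionals on trace-class tensors are bounded bilinear forms. By the Hahn–Banach theorem, we can therefore write $G(K)=G_0(K_0)+G_1(K_1)$. Applying $V\le G$ to point masses shows that $k\le G_0+G_1$. Conversely, integrating any such inequality bounds $V(J)$ by $G_0(J_0)+G_1(J_1)$. This proves the duality formula.

If $k=G_0+G_1$, the parameter equals $G_0(J_0)+G_1(J_1)$ and is identified. Conversely, suppose that it is identified. By Corollary 1, every $\pi\in\Pi$ is optimal. For the optimal forms, the nonnegative function $G_0+G_1-k$ therefore has integral zero under every $\pi\in\Pi$.

It remains to show that each $(t_0,t_1)\in\mathcal T_0\times\mathcal T_1$ is an atom of some $\pi\in\Pi$. Give this point a small mass $p$. By Lemma S2(a), the remaining mass can be distributed so as to have kernels $(J_a-p\,s_a\otimes r_a)/(1-p)$. Thus $G_0+G_1-k$ vanishes everywhere. ∎

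### S5 Proof of Theorem 5

The kernels are trace class, so $\omega_1(\lambda)\to0$. Unit vectors in the spans defining $\omega_2$ tend weakly to zero as $\lambda\to0$. The spaces $\mathcal F$ and $\mathcal G$ embed compactly in the continuous functions, so $\omega_2(\lambda)\to0$.

Fix an arm and drop its index. We may assume $\varepsilon\le\lambda/2$. View $J$ as an operator from $\mathcal G$ to $\mathcal F$. Define orthogonal projections onto left and right singular spaces as follows:

- $P,Q$ for the nonzero singular values of $J$;
- $P_1,Q_1$ for the singular values of $J$ above $2\lambda$;
- $\hat P,\hat Q$ for the singular values of $\hat J$ above $\lambda$.

We first show that
$$
\|(I-P)\hat P\|_{\rm op}\le\varepsilon/\lambda,\qquad\|(I-\hat P)P_1\|_{\rm op}\le\varepsilon/\lambda, \tag{12}
$$
and likewise for the right projections. A unit vector $x$ in the range of $\hat P$ equals $\hat Jy$ with $\|y\|\le1/\lambda$. Then $(I-P)x=(I-P)(\hat J-J)y$, which gives the first bound.

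The second bound is that of Wedin (1972). Put $p=\|(I-\hat P)P_1\|_{\rm op}$ and $q=\|(I-\hat Q)Q_1\|_{\rm op}$. The identity
$$
(I-\hat P)JQ_1=(I-\hat P)(J-\hat J)Q_1+(I-\hat P)\hat J(I-\hat Q)Q_1
$$
gives $2\lambda p\le\varepsilon+\lambda q$. Symmetrically, $2\lambda q\le\varepsilon+\lambda p$. Hence $\max(p,q)\le\varepsilon/\lambda$.

Next, $\|J\|_1\le\Lambda^2$, so the rank of $\hat P$ is at most $2\Lambda^2/\lambda$. It follows that $\|\hat P(\hat J-J)\hat Q\|_1\le2\Lambda^2\varepsilon/\lambda$. Splitting $J$ at the level $2\lambda$ and using (12) gives $\|\hat PJ\hat Q-J\|_1\le2\Lambda^2\varepsilon/\lambda+2\omega_1(\lambda)$. Therefore the tensors
$$
\hat J^\lambda,\qquad\hat PJ\hat Q,\qquad P\hat J^\lambda Q \tag{13}
$$
are all within trace distance $O(\Delta)$ of $J$.

We now compare types. By (12), projecting an estimated admissible type by $(P,Q)$ moves it by at most $\Lambda\Delta$. In the other direction, let $s$ be a component of a population admissible type, and put $x=(I-\hat P)s$. By (12), both $P_1x$ and $(I-P)x=-(I-P)\hat Ps$ have norm at most $\Lambda\varepsilon/\lambda$. Also $\|(P-P_1)x\|_\infty\le\Lambda\omega_2(\lambda)$. Thus $\|x\|_\infty\le2\Lambda\Delta$, and the same holds for $r$.

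In either direction, then, projection moves a type by $O(\Delta)$ in supremum norm and does not increase its Hilbert norm. After renormalization, its margin has fallen by at most $O(\Delta)$.

Each program has a reference pair to which Lemma S2 applies. For the population program it is the true type. For the estimated program it is the true type, projected and renormalized. If $\Delta_0$ is small, both have margins bounded away from zero. By (13), their kernels are within $O(\Delta)$ of the required ones.

Take a feasible measure for either program, project its types into the spaces of the other, and renormalize. Move each type a fraction $O(\Delta)$ towards the mean of the reference pair there, which restores a nonnegative margin. By (13), the resulting kernels are within $O(\Delta)$ of the required ones. Lemma S2(b) makes them exact by changing the types on an event of probability $O(\Delta)$.

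The form $c$ is bounded and Lipschitz in supremum norm on bounded sets, so the objective changes by $O(\Delta)$. Applying this in both directions shows that $\hat\Pi$ is nonempty and that $|\hat\theta^\pm-\theta^\pm|\le C\Delta$. ∎

### S6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By Theorem 3(i), every compatible model has $S_{a'}=\bar s+X\dot s$ and $R_a=\bar r+X'\dot r$. Here $X\in[-\alpha_s,\beta_s]$ and $X'\in[-\alpha_r,\beta_r]$ have mean zero, and $\theta-\psi=c(\dot s,\dot r)E(XX')$. Taking expectations of the four nonnegative products
$$
(X+\alpha_s)(X'+\alpha_r),\quad(\beta_s-X)(\beta_r-X'),\quad(X+\alpha_s)(\beta_r-X'),\quad(\beta_s-X)(X'+\alpha_r)
$$
gives the stated bounds.

For sharpness, choose $x_1<x_2$ in $(-\alpha_r,\beta_r)$ enclosing both values of $X'$. Given $U(a)$, draw $V\in\{1,2\}$ with $E\{x_V\mid U(a)\}=X'$. Assign to $V=v$ the type $\big(E(S_a\mid V=v),\ \bar r+x_v\dot r\big)$. These types are positive and have kernel $J_a$. They satisfy completeness, since there are two of them and $f(z,w\mid a,m)$ has rank two for every $m$.

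Do the same in arm $a'$, with the roles of $s$ and $r$ exchanged. The increasing and decreasing couplings of two binary variables each leave one cell empty. As the chosen points approach the endpoints, the expectation of the corresponding product above tends to zero. Both bounds are therefore approached. ∎

*Proof of Proposition 2.* Put $g_m=\gamma_2+\gamma_3m$. The function $h_a(w,m)=\gamma_0a+\gamma_1m+g_mw$ solves (1) for $\phi=y$. The function $h_a^2-g_m^2\sigma_W^2+\sigma_Y^2$ solves it for $\phi=y^2$.

The argument for (7) applies in any competing model. Square integrability follows from Jensen's inequality, and positivity makes the laws of $U$ given $A=a$ and given $(A,M)=(a,m)$ equivalent. Writing $X=E\{W(a)\mid U(a)\}$, we obtain
$$
\theta-\psi=\gamma_3\operatorname{cov}\big[X,\ E\{M(a')\mid U(a')\}\big] \tag{14}
$$
and, for almost every $m$,
$$
0\le\operatorname{var}\{Y(a,m)\mid U(a)\}=g_m^2\big[\operatorname{var}\{W(a)\mid U(a)\}-\sigma_W^2\big]+\sigma_Y^2 .
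$$
If $\gamma_3=0$, then (14) proves the result. Otherwise let $|m|\to\infty$ to get $\operatorname{var}\{W(a)\mid U(a)\}\ge\sigma_W^2$. Hence $\operatorname{var}(X)\le\sigma_a^2$.

In arm $a'$, the variable $M-b_0a'-b_1Z$ has mean zero given $W$. By Assumption 3(ii), it has mean zero given $U$. Let
$$
V=\tau^2\{Z/\sigma_Z^2+b_1(M-b_0a')/\sigma_M^2\}.
$$
Then $E(M\mid U,A=a')=b_0a'+b_1E(V\mid U,A=a')$, and the observed variance of $V$ in this arm is $\sigma_{a'}^2+\tau^2$. The Cauchy–Schwarz inequality in (14) gives the stated bounds.

For sharpness, keep arm $a$ as it is. In arm $a'$, take $U'=U+\tau'e$, where $0<\tau'<\tau$ and $e$ is an independent standard normal variable. Given $(U,U')$, draw $(Z,M)$ from the normal law with mean $(U',\,b_0a'+b_1U')$ and covariance
$$
\operatorname{diag}(\sigma_Z^2,\sigma_M^2)-\tau'^2(1,b_1)^{\mathrm T}(1,b_1),
$$
which is positive definite. Generate $(W,Y(a',m))$ from $U$ as before, and then integrate out $U$.

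The observed law is unchanged, and $(Z,M)$ is independent of $(W,Y(a',m))$ given $U'$. The laws of $U'$ given $(Z,M)=(z,m)$ and given $W=w$ are normal location families, with nonzero slopes in $z$ and $w$, so completeness holds. Coupling $U'$ and $U(a)$ with correlation $\pm1$ gives
$$
\theta-\psi=\pm\gamma_3b_1\sigma_a(\sigma_{a'}^2+\tau'^2)^{1/2}.
$$
Letting $\tau'\uparrow\tau$ completes the proof. ∎
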